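# Switching between active manifolds in nonsmooth convex minimization: a smoothed bound from the $\mathcal U$-Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound how often strict complementarity fails, and hence how often the active manifold can change, along a one-parameter family of convex composite problems. The nonsmooth term is any closed convex function on $\mathbb R^n$ that is definable (semialgebraic, for instance). The problem receives a Gaussian shift and tilt of size $\sigma$, and each failure is weighted by a local thickness of the subdifferential. Within a bounded primal-dual region, the expected total weight is $O(n^{9/4}\sigma^{-3/2})$, whatever the number and curvature of the manifolds. The exponent $3/2$ is optimal. Polynomial bounds on the unweighted count follow under a quantitative form of partial smoothness, for all Lovász extensions of submodular functions, and for 0/1 polytopes with small integer constraint coefficients. On such polytopes, a parametric $\mathcal U$-Newton method with a ratio-test oracle minimizes a normalized, randomly tilted, strictly convex quadratic in polynomially many Newton steps in expectation.

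## 1. Introduction

### 1.1. Motivation

Newton's method applies to a partly smooth function [16] once the active manifold is known. Miller and Malick [19] showed that the $\mathcal U$-Lagrangian, Riemannian and SQP approaches then produce the same direction, and they proved local quadratic convergence. They set global questions aside. A global method of this kind must also travel from one manifold to another, as the simplex method travels between faces. How many manifolds does it have to visit?

The standard way to travel is to follow the solutions of a parametric problem

$$\min_{\xi\in\mathbb R^m}\ f(A\xi+b)+\varphi_0(\xi)+t\,\varphi_1(\xi)-c^\top\xi , \tag{1.1}$$

where $f$ carries the nonsmooth structure of interest. This format includes parametric linear and semidefinite programs, as well as regularization paths. In the worst case the active manifold changes exponentially often, even for the $\ell_1$-norm [18].

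Random perturbation is known to remove this behavior for particular polyhedral functions. For linear programs this is the theorem of Spielman and Teng [24]; see [3] for recent bounds, and [13, 2] for models that leave the constraint matrix unperturbed. For the lasso, see [17, 23]. These results put independent noise on each constraint or each feature. Dadush and Hähnle [6] need no noise on the constraints when the normal cones are wide, but they treat a linear objective on the polyhedron itself, and a side constraint can destroy their hypothesis. For curved manifolds the published results we know are qualitative: generic semialgebraic problems are strictly complementary [4, 8], and a parametric semidefinite program has finitely many transition points [12].

This paper proves one inequality for all definable convex functions $f$ (Theorem 1.5). Only $b$ and $c$ are random, so $f$ keeps its structure, which may involve exponentially many curved pieces. The proof rests on a fact that is a difficulty in [19]: the $\mathcal U$-Hessian depends on the chosen subgradient. The dependence is affine, and every value is positive semidefinite. Moving a boundary subgradient slightly inward therefore cannot shrink the determinant of the Newton system by much.

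Section 2 develops this geometry. Section 3 turns it into a count and shows that the dependence on the noise is sharp. Section 4 estimates the thickness for several classes of functions, and Section 5 derives a complexity bound for a parametric $\mathcal U$-Newton method.

### 1.2. Notation and assumptions

**Basic notation.** Norms of vectors are Euclidean, $B(x,r)$ is a closed ball, and $\operatorname{ri}$ denotes relative interior. The orthogonal projector onto a subspace $\mathcal L$ is $\mathrm P_{\mathcal L}$. As in [14], $\mathcal V(x)$ is the subspace parallel to $\partial f(x)$, and $\mathcal U(x)=\mathcal V(x)^\perp$. A square matrix $M$ is *monotone* if $u^\top Mu\ge0$ for all $u$. A subset of $\mathbb R^n$ is *negligible* if its $(n-1)$-dimensional Hausdorff measure is zero.

**Assumptions.** The first assumption holds throughout. The second describes (1.1).

**Assumption 1.1 (Structure).** *The function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is closed, proper, convex, and definable in an o-minimal structure on the real field [7].*

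**Assumption 1.2 (Data).** *We have $\|A\|\le1$. The function $\varphi_1$ is continuous, and $\varphi_0+t\varphi_1$ is closed, proper and convex for $t$ in a compact interval $I$ of length $T>0$. The vectors $b$ and $c$ are independent and Gaussian, with arbitrary means and covariance $\sigma^2\mathrm{Id}$, where $\sigma>0$.*

No smoothness, definability or strong convexity is required of $\varphi_0$ and $\varphi_1$.

**Switches.** We count the failures of strict complementarity.

**Definition 1.3.** *A* primal-dual point *of (1.1) is a tuple $(t,p,x,g)$ with $t\in I$ such that, for some $\xi$,*

$$x=A\xi+b,\qquad p=\varphi_1(\xi),\qquad g\in\partial f(x),\qquad c-A^\top g\in\partial(\varphi_0+t\varphi_1)(\xi).$$

*It is a* switch *if $g\notin\operatorname{ri}\partial f(x)$.*

Suppose that the domain of $\partial f$ is partitioned into $C^2$-manifolds along which $f$ is partly smooth. If $g\in\operatorname{ri}\partial f(x)$, then every pair $(x',g')$ near $(x,g)$ in the graph of $\partial f$ has $x'$ on the manifold of $x$ [11, Th. 5.3]. Along a continuous path of primal-dual points, the active manifold can thus change only at a switch.

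**Thickness.** Let $x(z)$ be the proximal point of $z$ for $f$, and set $g(z)=z-x(z)$. The map $z\mapsto(x(z),g(z))$ parameterizes the graph of $\partial f$, and the reflection $r(z)=x(z)-g(z)$ is nonexpansive. The *switching set* is

$$\mathcal D=\mathcal D(f)=\{z\mid g(z)\notin\operatorname{ri}\partial f(x(z))\}.$$

A point of $\mathcal D$ is *regular* if $\mathcal D$ is a $C^1$-hypersurface near it. The other points form a negligible set (Section 2.1).

**Definition 1.4.** *Let $z=x+g$ be a regular point of $\mathcal D$, where $g\in\partial f(x)$, and let $\nu$ be a unit normal to $\mathcal D$ at $z$. The* thickness *at $z$ is*

$$\theta(z)=\max\{|\nu^\top(g'-g)|\ :\ g'\in\partial f(x),\ \|g'-g\|\le1\}.$$

*The thickness $\theta(f)$ is the largest number in $[0,1]$ that bounds $\theta(z)$ from below outside a negligible subset of $\mathcal D$.*

For $n=1$, $\theta(z)$ is the jump of the derivative at $x$, capped at $1$. Some weight of this kind is unavoidable, since a piecewise linear approximation of $x^2$ can have arbitrarily many small kinks.

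### 1.3. The switching inequality

Fix $R\ge\max\{1,\sigma\}$ and a compact interval $I'$ of length $T'>0$. Let $\mathcal S$ be the set of switches with $p\in I'$, $\|x\|\le R$ and $\|g\|\le R$.

**Theorem 1.5 (Switching inequality).** *Under Assumptions 1.1 and 1.2, almost surely $x+g$ is regular for every switch in $\mathcal S$, and*

$$\mathbb E\sum_{(t,p,x,g)\in\mathcal S}\theta(x+g)\ \le\ \mathcal B:=600\,n^{9/4}\Big(\frac R\sigma\Big)^{3/2}\sqrt{TT'}. \tag{1.2}$$

*In particular, $\mathbb E|\mathcal S|\le\mathcal B/\theta(f)$ when $\theta(f)>0$. The same statements hold for the primal-dual points with $x\notin\operatorname{ri}\partial f^*(g)$, using the switching set and thickness of the conjugate $f^*$.*

The bound $\mathcal B$ does not depend on $f$. The theorem counts switches, and it does not bound the Newton iterations spent between them on a curved manifold. For ordinary linear programs, the specialized bounds of [2, 3] are sharper in their own models.

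## 2. $\mathcal{VU}$-Theory on the Switching Set

### 2.1. Walls

Let $\mathcal D_R=\{z\in\mathcal D\mid \|x(z)\|\le R,\ \|g(z)\|\le R\}$. For $x\in x(\mathcal D_R)$, the compact convex set $\Sigma(x)=\partial f(x)\cap B(0,2R)$ has the same affine hull as $\partial f(x)$. By the classical Minkowski–Radon inequality, its centroid $\hat g$ satisfies

$$\hat g\in\operatorname{ri}\Sigma(x),\qquad \hat g-\tfrac1n(\Sigma(x)-\hat g)\subset\Sigma(x). \tag{2.1}$$

Condition (2.1) is definable, so definable choice provides a definable map $x\mapsto\hat g(x)$ satisfying it. Note that $\hat g(x)\in\operatorname{ri}\partial f(x)$.

We use two standard facts [7, Sect. 4]. First, a definable function is $C^2$ on each piece of some finite partition of its domain into definable $C^2$-manifolds. Second, the source and target of a continuous definable map have such partitions for which the map is a $C^2$-submersion from each piece into a piece. The partitions can be chosen compatible with finitely many given definable sets.

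Hence $\mathcal D_R$ is a finite disjoint union of $C^2$-manifolds $\mathcal W$, each mapped by $x(\cdot)$ as a $C^2$-submersion onto a $C^2$-manifold $\mathcal M$ on which $f$ and $\hat g$ are $C^2$. The pieces $\mathcal W$ of dimension $n-1$ are called *walls*.

**Lemma 2.1 (Structure of a wall).** *Every piece $\mathcal W$ has dimension at most $n-1$. Let $z$ lie on a wall with unit normal $\nu$, and write $x=x(z)$, $g=g(z)$ and $q=\hat g(x)-g$. Then:*

(i) *$\mathrm T_{\mathcal M}(x)=\mathcal U(x)$;*

(ii) *the kernel $\mathcal V_0$ of $\mathrm Dx(z)$ on $\mathrm T_{\mathcal W}(z)$ is a hyperplane of $\mathcal V(x)$, and $\partial f(x)$ lies on one side of $g+\mathcal V_0$;*

(iii) *if $z$ is regular, then $\theta(z)\le(n+1)|\nu^\top q|$.*

*Proof.* Take $z$ on any piece and let $k=\dim\mathcal V(x)$. For each $g'\in\partial f(x)$, the function $f-\langle g',\cdot\rangle$ is minimized over $\mathcal M$ at $x$. All subgradients therefore have the same projection on $\mathrm T_{\mathcal M}(x)$, so $\mathrm T_{\mathcal M}(x)\subset\mathcal U(x)$ and $\dim\mathcal M\le n-k$.

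The fiber of $\mathcal W$ over $x$ is a manifold contained in the relative boundary of $x+\partial f(x)$. Its dimension is thus at most $k-1$, and $\dim\mathcal W\le n-1$.

On a wall both dimension bounds are equalities. This gives (i) and $\dim\mathcal V_0=k-1$. A nonzero linear form on $\mathcal V(x)$ that supports $\partial f(x)$ at $g$ is extremal along the fiber at $z$. It therefore vanishes on $\mathcal V_0$, which proves (ii).

Since $\nu\perp\mathcal V_0$, we may orient $\nu$ so that $\ell(g')=\nu^\top(g'-g)\ge0$ on $\partial f(x)$. For $g'\in\Sigma(x)$, (2.1) gives $\ell(\hat g-(g'-\hat g)/n)\ge0$, that is, $\ell(g')\le(n+1)\ell(\hat g)$. As $B(g,1)\subset B(0,2R)$, (iii) follows. □

Since $R$ is arbitrary, $\dim\mathcal D\le n-1$. In a $C^1$ cell decomposition of $\mathcal D$, the non-regular points lie in cells of dimension at most $n-2$ or in frontiers of cells. They are therefore negligible.

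### 2.2. $\mathcal U$-Hessians

Keep $z$ on a wall. Let $\psi(u)=x+u+v(u)$, with $u\in\mathcal U$ and $v(u)\in\mathcal V$, be the tangential parameterization of $\mathcal M$ at $x$. For $g'\in\partial f(x)$ define

$$H(g')=\nabla^2\big[f\circ\psi-\langle g',\psi\rangle\big](0).$$

When $f$ is partly smooth and $g'\in\operatorname{ri}\partial f(x)$, this is the $\mathcal U$-Hessian of [14]; see [19, (2.3)]. We also need it for boundary subgradients.

**Lemma 2.2 (Derivative of a subgradient).** *Each $H(g')$ is symmetric positive semidefinite. If a $C^1$-curve in the graph of $\partial f|_{\mathcal M}$ passes through $(x,g')$ with velocity $(\dot x,\dot g)$, then $\mathrm P_{\mathcal U}\dot g=H(g')\dot x$.*

*Proof.* The first claim holds because $u=0$ minimizes $f\circ\psi-\langle g',\psi\rangle$. Write the curve as $(\psi(u_s),g_s)$. Then $\nabla(f\circ\psi)(u_s)=\mathrm D\psi(u_s)^*g_s$. Differentiate at $s=0$, using $\mathrm D\psi(0)^*=\mathrm P_{\mathcal U}$ and $\dot u=\dot x$. □

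Define the linear map $S=S(z)$ on $\mathbb R^n$ by

$$S\big(u+H(g)u+v\big)=u-H(g)u-v\qquad(u\in\mathcal U,\ v\in\mathcal V).$$

By Lemma 2.2,

$$\|S\|\le1,\qquad S=\mathrm D(r|_{\mathcal W})(z)\ \text{ on }\mathrm T_{\mathcal W}(z),\qquad Sq=-q. \tag{2.2}$$

## 3. Counting the Switches

We parameterize monotone graphs by Lipschitz maps and apply the area formula, as Alberti and Ambrosio do [1]. The theorems of Kirszbraun and Rademacher, and the area formula, can be found in [9].

### 3.1. Three elementary inequalities

**Lemma 3.1 (Monotone determinants).** *Let $M$ be a monotone $d\times d$ matrix and let $H$ be symmetric positive semidefinite. Then $\det(M+H)\ge\det M\ge0$, and $\det(M+aH)\ge a^d\det(M+H)$ for $0<a\le1$.*

*Proof.* By continuity, assume that the symmetric part of $M$ is positive definite. Such matrices form a convex set of invertible matrices containing $\mathrm{Id}$, so their determinants are positive. Thus

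$$\det(M+aH)=\det M\prod_i|1+a\mu_i|,$$

where the $\mu_i$ are the eigenvalues of the monotone matrix $H^{1/2}M^{-1}H^{1/2}$. Since $\operatorname{Re}\mu_i\ge0$, the quantity $|1+a\mu_i|$ is nondecreasing in $a\ge0$, and $|1+a\mu_i|/a$ is nonincreasing in $a>0$. □

**Lemma 3.2 (Bordered determinant).** *Suppose that $\zeta^\top(J\zeta+\delta\beta)+\delta^2/2\ge0$ for all $(\zeta,\delta)\in\mathbb R^n\times\mathbb R$. Then, for every unit vector $\nu$ and every $\varepsilon>0$,*

$$|\nu^\top\operatorname{adj}(J)\beta|\le(2\varepsilon)^{-1/2}\det(J+\varepsilon\,\mathrm{Id}).$$

*Proof.* For every real $a$ the matrix below is monotone, so

$$0\le\det\begin{bmatrix}J&\beta+a\nu\\-a\nu^\top&1/2\end{bmatrix}=\tfrac12\det J+a\,\nu^\top\operatorname{adj}(J)\beta+a^2\,\nu^\top\operatorname{adj}(J)\nu .$$

Taking $a=\pm\sqrt{\varepsilon/2}$ gives $\sqrt{2\varepsilon}\,|\nu^\top\operatorname{adj}(J)\beta|\le\det(J+\varepsilon\nu\nu^\top)$. Lemma 3.1 bounds the right side by $\det(J+\varepsilon\,\mathrm{Id})$. □

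**Lemma 3.3 (Gaussian envelope).** *Let $\gamma$ be a Gaussian density on $\mathbb R^{2n}$ with covariance $2\sigma^2\mathrm{Id}$. Let $\gamma^*(\omega)$ be its maximum over $B(\omega,\sigma/\sqrt n)$. Then $\int\gamma^*\le3$.*

*Proof.* After normalization, $\gamma$ is standard in dimension $d=2n$ and the radius is $d^{-1/2}$. For $\|h\|\le d^{-1/2}$ we have $\|\omega+h\|^2\ge\frac d{d+1}\|\omega\|^2-1$. Hence $\int\gamma^*\le(1+1/d)^{d/2}\exp(1/2)\le3$. □

### 3.2. Reduction to a Lipschitz system

Because $\|A\|\le1$, we can write $c=c'+A^\top w$. Here $b,c',w$ are independent Gaussian vectors, $w$ has covariance $\sigma^2\mathrm{Id}$, and $c'$ has covariance $\sigma^2(\mathrm{Id}-A^\top A)$. We condition on $c'$. This is legitimate because the optimality conditions define a Borel set, so the sums we bound are universally measurable. The vector

$$\omega=(w+b,\ w-b)$$

has a density $\gamma$ as in Lemma 3.3.

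**Lemma 3.4 (Lipschitz system).** *There are a nonexpansive map $\Gamma:\mathbb R^n\times\mathbb R\to\mathbb R^n$ and an interval $I''$ of length $2\sqrt{TT'}$, independent of $\omega$, with the following property. Distinct primal-dual points with $p\in I'$ give distinct solutions $(z,z',\tau)\in\mathbb R^n\times\mathbb R^n\times I''$, with $z=x+g$, of*

$$\Phi(z,z',\tau):=\big(z-\Gamma(z',\tau),\ z'-r(z)\big)=\omega. \tag{3.1}$$

*Proof.* Consider all tuples $(x',y,t,p)=(A\xi,y,t,\varphi_1(\xi))$ such that $t\in I$, $p\in I'$, and $\xi$ minimizes $\varphi_0+t\varphi_1-\langle c'+A^\top y,\cdot\rangle$. This set does not depend on $\omega$. Write $\Delta$ for the difference between two tuples. Adding their two minimality inequalities gives

$$\Delta y^\top\Delta x'\ge\Delta t\,\Delta p .$$

Rescale $t$ and $p$ by reciprocal factors, so that both range over intervals of length $\sqrt{TT'}$. Put $z'=x'+y$ and $\tau=t-p$. The inequality becomes

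$$\|\Delta(x'-y)\|^2+|\Delta(t+p)|^2\le\|\Delta z'\|^2+|\Delta\tau|^2 .$$

Thus $(z',\tau)$ determines the tuple, and $x'-y$ is a nonexpansive function of $(z',\tau)$. Extend this function to $\Gamma$ by Kirszbraun's theorem.

A primal-dual point yields such a tuple with $x'=x-b$ and $y=w-g$. Substitution gives (3.1). The solution determines $(x,g)$ through $z$, and $(t,p)$ through $(z',\tau)$. □

### 3.3. Pushing a wall into the subdifferential

For $z$ on a wall and $0\le s<1$, set $z_s=z+sq$, with $q$ as in Lemma 2.1. Then $x(z_s)=x$ and $g(z_s)=(1-s)g+s\hat g(x)$. For $\varepsilon>0$ and fixed $\tau$, define

$$\Psi_\tau(z,s,z')=\big((1+\varepsilon)z_s-\Gamma(z',\tau),\ z'-r(z_s)\big).$$

**Lemma 3.5 (Injectivity).** *The map $\Psi_\tau$ is injective when $z$ ranges over the union of all walls.*

*Proof.* Two points with the same image satisfy

$$(1+\varepsilon)\|\Delta z_s\|=\|\Delta\Gamma\|\le\|\Delta z'\|=\|\Delta r(z_s)\|\le\|\Delta z_s\|.$$

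They thus share $z_s$ and $z'$, and hence $x$ and $g(z_s)$. The ray from the relative interior point $\hat g(x)$ through $g(z_s)$ meets the relative boundary of $\partial f(x)$ only at $g$. This determines $g$, then $z$ and $s$. □

Below, $\operatorname{Jac}$ denotes the absolute Jacobian determinant, with $z$ restricted to a wall. Both $\Phi$ and $\Psi_\tau$ then have $2n$-dimensional domains.

**Lemma 3.6 (Comparison of Jacobians).** *Let $z$ be a regular point on a wall, let $\Gamma$ be differentiable at $(z',\tau)$, and let $0<s<1/n$. Then*

$$\theta(z)\operatorname{Jac}\Phi(z,z',\tau)\le\frac{3(n+1)}{\sqrt{2\varepsilon}}\operatorname{Jac}\Psi_\tau(z,s,z').$$

*Proof.* Let $C=\mathrm D_{z'}\Gamma$, $\beta=-\partial_\tau\Gamma$ and $J=\mathrm{Id}-CS$. In both Jacobians we eliminate $z'$ by adding $C$ times the second component to the first. What remains is a linear map of $(\zeta,\delta)\in\mathrm T_{\mathcal W}(z)\times\mathbb R$.

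For $\Phi$, this map is $J\zeta+\delta\beta$ by (2.2). Cramer's rule gives $\operatorname{Jac}\Phi=|\nu^\top\operatorname{adj}(J)\beta|$. Since $\Gamma$ and $S$ are nonexpansive, $\|CS\zeta-\delta\beta\|^2\le\|\zeta\|^2+\delta^2$ for all $\zeta\in\mathbb R^n$. It follows that $\zeta^\top(CS\zeta-\delta\beta)\le\|\zeta\|^2+\delta^2/2$, so Lemma 3.2 applies:

$$\operatorname{Jac}\Phi\le(2\varepsilon)^{-1/2}\det(J+\varepsilon\,\mathrm{Id}). \tag{3.2}$$

For $\Psi_\tau$, let $\dot x,\dot g,\dot{\hat g}$ denote derivatives along $\zeta$, and put $\dot g_s=(1-s)\dot g+s\dot{\hat g}+\delta q$. The remaining map is

$$(1+\varepsilon)(\dot x+\dot g_s)-C(\dot x-\dot g_s)=K(M\dot x+\dot g_s),$$

where $K=(1+\varepsilon)\mathrm{Id}+C$ and $M=K^{-1}((1+\varepsilon)\mathrm{Id}-C)$. The two factors of $M$ commute, so

$$(Ku)^\top M(Ku)=(1+\varepsilon)^2\|u\|^2-\|Cu\|^2\ge0 .$$

Thus $M$ is monotone, and so is $M_{\mathcal U}=\mathrm P_{\mathcal U}M|_{\mathcal U}$.

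The map $(\zeta,\delta)\mapsto M\dot x+\dot g_s$ is block triangular. It sends $\mathcal V_0\times\mathbb R$ into $\mathcal V$ by $(1-s)\zeta+\delta q$. By Lemma 2.1, the two quotient spaces are identified with $\mathcal U$ through $\dot x$ and $\mathrm P_{\mathcal U}$, independently of $s$. By Lemma 2.2, the induced map on $\mathcal U$ is $M_{\mathcal U}+(1-s)H(g)+sH(\hat g)$. With $k=\dim\mathcal V$, the Jacobian $j(s)$ of $\Psi_\tau$ therefore has the form

$$j(s)=j_*\,(1-s)^{k-1}\det\big(M_{\mathcal U}+(1-s)H(g)+sH(\hat g)\big),$$

where $j_*\ge0$ does not depend on $s$. Both $\mathcal U$-Hessians are positive semidefinite, so Lemma 3.1 gives

$$j(s)\ge(1-s)^{n-1}j(0)\ge j(0)/3. \tag{3.3}$$

At $s=0$, (2.2) shows that the remaining map is $(J+\varepsilon\,\mathrm{Id})(\zeta+\delta q)$. Hence $j(0)=|\nu^\top q|\det(J+\varepsilon\,\mathrm{Id})$. Combine this with (3.2), (3.3) and Lemma 2.1(iii). □

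*Remark 3.7.* For linear programs, pushing a multiplier into the interior of its normal cone is a familiar device [6, 2]. Contraction along the faces of a convex function also underlies the disintegration theorem of Caravenna and Daneri [5]. The additional point of Lemma 3.6 is that the estimate survives coupling to an arbitrary second convex term and to the parameter.

### 3.4. Proof of the switching inequality

*Proof of Theorem 1.5.* If $Z\subset\mathbb R^n$ is negligible, the Lipschitz image $\Phi(Z\times\mathbb R^n\times I'')$ has Lebesgue measure zero. By Lemma 3.4, almost surely no switch in $\mathcal S$ has $x+g\in Z$. So only regular points on walls occur, and the bound on $\mathbb E|\mathcal S|$ follows from (1.2).

By Lemma 3.4 and the area formula, the expectation in (1.2), conditioned on $c'$, is at most

$$\int_{I''}\Big[\sum_{\mathcal W}\int_{\mathcal W\times\mathbb R^n}\theta\,\gamma(\Phi)\operatorname{Jac}\Phi\Big]d\tau .$$

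Choose

$$\varepsilon=\frac{\sigma}{6R\sqrt n},\qquad s_0=\frac{\sigma}{9Rn}<\frac1n.$$

We have $\Psi_\tau-\Phi=(\varepsilon z_s+sq,\ sq)$, with $\|z_s\|\le3R$ and $\|q\|\le3R$. For $s<s_0$ this difference has norm at most $\sigma/\sqrt n$, so $\gamma(\Phi)\le\gamma^*(\Psi_\tau)$.

Now apply Lemma 3.6 and average over $s\in(0,s_0)$. By Rademacher's theorem, for almost every $\tau$ the bracket is at most

$$\frac{3(n+1)}{s_0\sqrt{2\varepsilon}}\sum_{\mathcal W}\int_{\mathcal W\times(0,s_0)\times\mathbb R^n}\gamma^*(\Psi_\tau)\operatorname{Jac}\Psi_\tau\ \le\ \frac{9(n+1)}{s_0\sqrt{2\varepsilon}}.$$

The last step uses the area formula with Lemmas 3.5 and 3.3. Multiply by $|I''|=2\sqrt{TT'}$ and use $n+1\le2n$. This gives (1.2) with the constant $324\sqrt3<600$.

The reflection of $f^*$ is $-r$. Changing the signs of $z'$ and of the second component of $\omega$ turns (3.1) into a system of the same form for $f^*$. The same argument then proves the last assertion. □

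### 3.5. The exponent is optimal

**Example 3.8 (A corrugated wall).** Let $\sigma\le1/100$ and $\Lambda\ge1$. Let $a$ be a continuous sawtooth function on $[-2,2]$, with slopes $\pm\Lambda$, oscillating between $1-\sigma$ and $1+\sigma$. Its period is $4\sigma/\Lambda$. Define the semialgebraic convex function

$$f(x_1,x_2)=\max\{\sigma(sx_1-s^2/2)+yx_2\ :\ |s|\le2,\ 0\le y\le a(s)\}.$$

For $|x_1|<2$ we have $\partial f(x_1,0)=\{\sigma x_1\}\times[0,a(x_1)]$, and $f$ is partly smooth along this segment. The curve $((1+\sigma)x_1,a(x_1))$ lies in $\mathcal D$. At its regular points the thickness is at least $1/(4\Lambda)$.

Take $\xi=(\xi_0,\xi_1,\xi_2)$, $A\xi=(\xi_1,\xi_2)$, $\varphi_1=-\xi_0$, and

$$\varphi_0(\xi)=\xi_0^2+\sigma\xi_1^2-\sigma\xi_1\sin(\xi_0/\sqrt\sigma)$$

on $[0,1]\times[-1,1]\times\mathbb R$, with value $+\infty$ elsewhere. The Hessian in $(\xi_0,\xi_1)$ has diagonal entries at least $1$ and $2\sigma$, and an off-diagonal entry of modulus at most $\sqrt\sigma$. So $\varphi_0$ is convex.

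Let $b$ have mean $0$ and let $c$ have mean $(0,0,1)$. With probability above $1/5$, each of $b_1,c_0,c_1,c_2$ is strictly within $\sigma$ of its mean. On this event, for $\xi_0\in[0,1]$ set

$$\xi_1=\tfrac13\big(\sin(\xi_0/\sqrt\sigma)+c_1/\sigma-b_1\big),\qquad \xi_2=-b_2,\qquad t=\partial_{\xi_0}\varphi_0(\xi)-c_0 .$$

Put $x=(\xi_1+b_1,0)$ and $g=(\sigma x_1,c_2)$. Whenever $a(x_1)=c_2$, this is a switch in $\mathcal S$, for $R=2$, $I=[-2,4]$ and $I'=[-1,0]$. Distinct values of $\xi_0$ give distinct switches.

As $\xi_0$ varies, $x_1$ sweeps an interval of length $2/3$ at least $\lfloor1/(2\pi\sqrt\sigma)\rfloor$ times. Each sweep produces at least $\lfloor\Lambda/(6\sigma)\rfloor$ switches. Hence

$$\mathbb E|\mathcal S|\ge\frac{\Lambda\,\sigma^{-3/2}}{800},\qquad \mathbb E\sum_{\mathcal S}\theta\ge\frac{\sigma^{-3/2}}{3200}.$$

The exponent $3/2$ in (1.2) is therefore optimal, already for $n=2$. Letting $\Lambda$ grow shows that a single manifold with a sharp kink can carry arbitrarily many switches. □

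## 4. Thickness of Structured Functions

### 4.1. Partly smooth functions

Two of Lewis's conditions for partial smoothness are normal sharpness and continuity of the subdifferential. Moduli for these two conditions control the thickness. No bound is needed on the curvature of the manifolds or on the second derivatives of $f$ along them.

**Theorem 4.1 (Quantitative partial smoothness).** *Let $f$ be $L$-Lipschitz, with $L\ge1$, and let $0<\kappa\le2L$ and $\Lambda\ge0$. Suppose that $\mathbb R^n$ is partitioned into finitely many definable sets $\mathcal M_i$ such that, at every $x\in\mathcal M_i$:*

(i) *$f'(x;d)+f'(x;-d)\ge\kappa$ for all unit vectors $d\in\mathcal V(x)$;*

(ii) *as $x'\to x$ in $\mathcal M_i$,*
$$\mathrm P_{\mathcal V(x)}\partial f(x')\subset\mathrm P_{\mathcal V(x)}\partial f(x)+B\big(0,(\Lambda+o(1))\|x'-x\|\big).$$

*Then $\theta(f)\ge\kappa/(2L\sqrt{1+\Lambda^2})$. Under Assumption 1.2, $\mathbb E|\mathcal S|\le2L\sqrt{1+\Lambda^2}\,\mathcal B/\kappa$.*

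*Proof.* Choose the partition of Section 2.1 compatible with the $\mathcal M_i$, and let $z$ be a regular point on a wall. By Lemma 2.1(ii), there is a unit vector $\eta\in\mathcal V$ orthogonal to $\mathcal V_0$ with $\eta^\top(g'-g)\ge0$ on $\partial f(x)$.

Let $\zeta=\dot x+\dot g\in\mathrm T_{\mathcal W}(z)$. Applying (ii) along curves in $\mathcal W$ with velocities $\pm\zeta$ gives $|\eta^\top\zeta|=|\eta^\top\dot g|\le\Lambda\|\dot x\|$. By Lemma 2.2, $\|\mathrm P_{\mathcal U}\zeta\|\ge\|\dot x\|$. Therefore

$$\|\eta-\zeta\|^2\ge\|\dot x\|^2+\max\{0,1-\Lambda\|\dot x\|\}^2\ge\frac1{1+\Lambda^2}.$$

The distance from $\eta$ to $\mathrm T_{\mathcal W}(z)$ is $|\nu^\top\eta|$, so $|\nu^\top\eta|\ge(1+\Lambda^2)^{-1/2}$.

By (i), some $g'\in\partial f(x)$ has $\eta^\top(g'-g)\ge\kappa$. The subgradient $g+(g'-g)/(2L)$ is within distance $1$ of $g$. Since $\mathrm P_{\mathcal V}\nu=(\nu^\top\eta)\eta$, it gives the required bound on $\theta(z)$. Finally, let $R$ run through the positive integers. □

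### 4.2. Polytopes and submodular functions

Let $P=\{x\mid a_i^\top x\le\beta_i\text{ for all }i\}$ be a polytope of positive dimension, with $\|a_i\|=1$. Let $\alpha(P)$ be the least nonzero value of $|a_i^\top e|$ over all $i$ and all unit edge directions $e$. We write $\mathrm N_F$ for the normal cone of $P$ along a face $F$.

**Theorem 4.2 (Polytopes).** *The indicator function of $P$ has thickness at least $\alpha(P)$. If $f$ is the indicator or the support function of $P$, then $\mathbb E|\mathcal S|\le\mathcal B/\alpha(P)$ under Assumption 1.2.*

*Proof.* Let $f$ be the indicator. A pair in the graph of $\partial f$ has $x\in\operatorname{ri}F$ and $g\in\operatorname{ri}\mathrm N_{F'}$ for faces $F\subset F'$. Here $\partial f(x)=\mathrm N_F$ and $\partial f^*(g)=F'$. Thus $f$ and $f^*$ have the same switching set, described by $F\ne F'$. Outside a negligible set, $F$ is a facet of $F'$, and $\nu$ is parallel to $F'$ and orthogonal to $F$.

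Choose a constraint $i$ that is tight on $F$ but not on all of $F'$. Choose an edge of $F'$ leaving $F$, with unit direction $e$. Then $0\ne a_i^\top e=(\nu^\top e)(a_i^\top\nu)$, so $|a_i^\top\nu|\ge\alpha(P)$. Since $g+a_i\in\mathrm N_F$, we get $\theta(z)\ge\alpha(P)$. Apply Theorem 1.5, in its conjugate form for the support function. □

**Corollary 4.3.** *Under Assumption 1.2:*

(i) *If $f$ is the Lovász extension of any submodular function on $n$ elements that vanishes on the empty set, then $\mathbb E|\mathcal S|\le\sqrt{2n}\,\mathcal B$.*

(ii) *Let $P$ be a 0/1 polytope described by constraints whose normals have integer entries of modulus at most $a$. If $f$ is its indicator or support function, then $\mathbb E|\mathcal S|\le an\,\mathcal B$.*

*Proof.* In (i), $f$ is the support function of the base polytope. Its constraint normals are signed indicator vectors of sets, and its edges are parallel to differences of two coordinate vectors [10]. Hence $\alpha\ge1/\sqrt{2n}$. In (ii), the edges are parallel to vectors in $\{0,\pm1\}^n$, so $\alpha\ge1/(an)$. If the polytope is a single point, there are no switches. □

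*Remark 4.4.* Part (i) includes total variation on any graph with any nonnegative weights. Part (ii), with $a=1$, includes matching polytopes, matroid intersection polytopes and stable set polytopes of perfect graphs [22]. Matching polytopes have no linear extended formulation of polynomial size [21], so they cannot be reduced to small linear programs.

For example, take $f$ to be the indicator of $P$, $A=\mathrm{Id}$, $\varphi_1$ linear, and $\varphi_0$ the indicator of $\{\xi\mid E\xi=\beta\}$. Then (1.1) is a parametric linear program over $P\cap\{x\mid Ex=\beta+Eb\}$. Only the costs and the right-hand sides of the side constraints are perturbed. The exponentially many constraints of $P$ are unchanged.

### 4.3. Sums and eigenvalue functions

Thickness is inherited by separable sums: if $f(x)=\sum_jf_j(x_j)$, then $\theta(f)\ge\min_j\theta(f_j)$. Indeed, outside a negligible subset of $\mathcal D(f)$, exactly one block lies in its switching set, and $\nu$ is supported in that block. Several structured terms can thus be combined through $A$.

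Thickness also passes to functions of the eigenvalue vector $\lambda(X)$ of a symmetric $d\times d$ matrix. We use the Frobenius norm.

**Theorem 4.5 (Spectral lift).** *Let $h$ be a permutation-invariant function on $\mathbb R^d$ satisfying Assumption 1.1. Then $\theta(h\circ\lambda)\ge\theta(h)$.*

*Proof.* Let $f=h\circ\lambda$ and $G=\partial f(\operatorname{Diag}x)$. The function $f$ is closed and convex, and $\operatorname{Diag}g\in G$ if and only if $g\in\partial h(x)$ [15].

The set $G$ is invariant under conjugation by diagonal sign matrices. Averaging over these shows that $\operatorname{ri}G$ contains a diagonal matrix. By [20, Cor. 6.5.1], $\operatorname{Diag}g\in\operatorname{ri}G$ if and only if $g\in\operatorname{ri}\partial h(x)$. Orthogonal invariance now gives $\mathcal D(f)=\lambda^{-1}(\mathcal D(h))$.

Matrices with a repeated eigenvalue form a negligible set. Elsewhere $\lambda$ is a submersion, so preimages of negligible sets are negligible. At $O(\operatorname{Diag}z)O^\top$, with $O$ orthogonal and $z$ regular with distinct entries, a unit normal to $\mathcal D(f)$ is $O(\operatorname{Diag}\nu)O^\top$. The subgradients $O(\operatorname{Diag}g')O^\top$ then give thickness at least that of $h$ at $z$. □

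**Example 4.6 (Maximum eigenvalue function).** The function $h(x)=\max_ix_i$ satisfies Theorem 4.1 with $L=1$, $\Lambda=0$ and $\kappa=2/\sqrt d$. Indeed, the largest and smallest entries of a unit vector with zero sum differ by at least $2/\sqrt d$. So $\theta(\lambda_1)\ge1/\sqrt d$. For the constant-multiplicity manifolds of [19, Ex. 1.7], we obtain $\mathbb E|\mathcal S|\le\sqrt d\,\mathcal B$, with $n=d(d+1)/2$.

## 5. A Parametric $\mathcal U$-Newton Method

Consider the problem

$$\min_{x\in P}\ \tfrac12x^\top Qx-c^\top x, \tag{5.1}$$

where $Q$ is symmetric positive definite and $P$ is as in Section 4.2, with $\alpha=\alpha(P)$. The active manifolds are the relative interiors of the faces, and one $\mathcal U$-Newton step solves the problem restricted to the affine hull of a face. Counting switches then amounts to counting Newton steps. The method below is parametric quadratic programming in the tradition of Wolfe [25], written in terms of faces.

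Fix a vertex $v$, and let $d_v$ be the sum of $n$ linearly independent normals $a_i$ that are tight at $v$. Every unit edge direction $e$ leaving $v$ satisfies

$$d_v^\top e\le-\alpha. \tag{5.2}$$

**Algorithm 5.1 (Parametric $\mathcal U$-Newton).** *Set $F=\{v\}$ and $t=1+\|Qv-c\|/\alpha$. Repeat:*

1. *Solve the Newton system for the minimizer $x_s$ of $\frac12x^\top Qx-(c+sd_v)^\top x$ on $\operatorname{aff}F$, as an affine function of $s$. Put $g_s=c+sd_v-Qx_s$.*
2. *Decrease $t$ as far as possible, keeping $t\ge0$, $x_t\in F$ and $g_t\in\mathrm N_F$. If $t=0$, return $x_0$.*
3. *If $x_t\notin\operatorname{ri}F$, replace $F$ by the smallest face containing $x_t$. Otherwise replace $F$ by the face of $P$ on which $g_t^\top x$ is maximal.*

We count iterations in exact arithmetic. The ratio test and face update in Steps 2 and 3 are treated as an oracle for $P$.

**Theorem 5.2 (Expected number of Newton steps).** *Suppose that $P\subset B(0,\rho)$ and $\|Q\|\le1$. Let $c$ be Gaussian, with mean in $B(0,1)$ and covariance $\sigma^2\mathrm{Id}$, where $0<\sigma\le1$. Then Algorithm 5.1 almost surely returns the exact solution of (5.1). Its expected number of iterations is bounded by a polynomial in $n$, $\rho$, $1/\alpha$ and $1/\sigma$, independently of the number of constraints and of the least eigenvalue of $Q$.*

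*Proof.* Each linear term has a unique primal-dual solution. The convex sets $Q(\operatorname{ri}F)+\operatorname{ri}\mathrm N_{F'}$, for nonempty faces $F\subset F'$, therefore partition $\mathbb R^n$. Their codimension is $\dim F'-\dim F$. Those with $F=F'$ are open cells, and each set of codimension one separates the cells of $F$ and $F'$.

Almost surely, the line $c+\mathbb Rd_v$ avoids the sets of codimension at least two and meets those of codimension one transversally. By (5.2), the algorithm starts in the cell of $v$. Step 3 then always passes to the next cell on the line, and no cell is visited twice. So the algorithm is correct, and every iteration but the last ends at a new switch.

We first bound the number of faces. By (5.2), the open balls of radius $\alpha$ around the vectors $d_v$, one for each vertex, lie in distinct normal cones. They are disjoint and contained in $B(0,n+\alpha)$, so $P$ has at most $(1+n/\alpha)^n$ vertices. A face is determined by $n+1$ vertices, with repetitions allowed, that span its affine hull. Thus there are at most $\exp(\ell)$ faces, where $\ell=n(n+1)\log(1+n/\alpha)$.

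Now write $c=c'+Qb+w$ with independent Gaussian vectors. Here $b$ and $w$ are centered with covariance $\frac12\sigma^2\mathrm{Id}$, and $c'$ has covariance $\frac12\sigma^2(\mathrm{Id}-Q^2)$. Condition on $c'$ and put $\xi=x-b$. The parametric problem becomes (1.1), with $f$ the indicator of $P$ and

$$A=\mathrm{Id},\qquad\varphi_0(\xi)=\tfrac12\xi^\top Q\xi,\qquad\varphi_1(\xi)=-d_v^\top\xi .$$

Its tilt is $c'+w$ and its noise level is $\sigma/\sqrt2$.

Let $\mu=1+\sqrt n+\sqrt{2\ell}$. By Gaussian concentration, the event $\max\{\|b\|,\|c\|\}>\mu$ has unconditional probability at most $2\exp(-\ell)$. It contributes at most $2$ to the expected number of iterations. Outside this event, the whole path satisfies

$$0\le t\le T:=1+\frac{\rho+\mu}\alpha,\qquad |p|\le n(\rho+\mu),\qquad \|x\|,\|g\|\le R:=\rho+\mu+nT .$$

By Theorem 4.2, the expected number of iterations is at most $3+\mathcal B/\alpha$, where $\mathcal B$ is evaluated at these parameters and at noise level $\sigma/\sqrt2$. This quantity is polynomially bounded as claimed. □

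For the matching polytope of a graph with $n$ edges, we have $\rho\le\sqrt n$ and $\alpha\ge1/n$. The expected number of Newton steps is then polynomial in $n$ and $1/\sigma$ alone.
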